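# Relapses in the pursuit of happiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *homo-felix* model of Princepe, Mazzarisi, Akçay, Levin and Marsili, individuals choose how much to care about the happiness of their neighbors, and a general rise in status is found to foster prosocial attitudes. This paper determines how far that finding extends to networks. We take a linear cost of caring, a bound $\bar p<1$ on total care and fixed payoffs, and we raise all statuses by the same amount. An individual *relapses* if this moves her from altruism towards spite. No relapse occurs when $\bar p\le 1/2$. For every fixed $\bar p>1/2$, the worst-case number of relapses of one individual among $n$ is $2^{\Theta(n)}$, with either selective or generalized preferences. With selective preferences we find the exact value of $\bar p$ above which relapses are possible on each connected network: it is always $1/2$, $(\sqrt5-1)/2$ or $1$. With selective preferences and $\bar p>1/2$, the fraction of spiteful individuals can also approximate any continuous curve over a bounded range of status.

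> It is not always by going from bad to worse that a society falls into revolution.
>
> [Alexis de Tocqueville, The Old Regime and the Revolution, 1856]

Tocqueville observed that discontent in France grew while living conditions improved. Such reversals are usually attributed to rising expectations or to an unequal division of the gains. We show that they can arise without either, in a model where everybody gains the same amount and chooses the attitudes that make her happiest.

The model is the *homo-felix* of Princepe *et al.* [1]. The happiness of an individual combines her payoff, her status and the happiness of her neighbors, to which she may give positive or negative weight. Princepe *et al.* prove that spite is absent when no status is negative. In their fully connected examples, spite gives way to altruism as the average status grows. They conclude that improving general well-being suffices to promote prosocial behavior and cooperation.

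Their theorem describes the end point of a sufficiently large improvement. One would like the stronger statement suggested by their examples, that each step along the way helps, or at least does no harm. We find exactly when this holds for fixed payoffs and linear costs, and how badly it fails otherwise.

The mechanism is simple. A common gain is amplified among people who care for one another. Someone who spites one of them can lose more from this amplified gain than she receives directly. Her growing unhappiness then makes her a rewarding target of spite for her other neighbors.

After discussing earlier work and defining the set-up, we state the general results and illustrate them in small and large populations. The longer proofs are in the Appendices.

## 1 Earlier work on interdependent well-being

Utilities that depend on the utilities of others have been studied by Bergstrom [2] and by Ray and Vohra [3]. Bourlès, Bramoullé and Perez-Richet [4] study how changes in income travel through a network of altruists. In these works attitudes are given. Hiller [5] lets agents choose friends and enemies, in order to extract payoffs. The feedback between happiness and the choice of attitudes is due to Ref. [1]. We know of no earlier study of whether its equilibria respond monotonically to status on general networks.

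The equilibrium conditions are related to absolute value equations, where the constant $1/2$ is familiar. Radons [6] and Radons and Rump [7] show that $(1-\hat A)^{-1}$ is strictly diagonally dominant with positive diagonal when $\|\hat A\|_\infty<1/2$, and Ref. [6] gives counterexamples to the resulting sign rule above $1/2$. The absence of relapses for $\bar p\le1/2$ is essentially this observation, and we claim little novelty for it.

Exponentially long solution paths are known for linear complementarity problems [8], and for discounted and mean-payoff games [9, 10]. We borrow the usual device of folding an interval repeatedly (see also Ref. [11]). In those examples, the matrix or the weighted directed graph is designed freely. Here the graph is undirected and unweighted, $\bar p$ is fixed and may be arbitrarily close to $1/2$, and the parameter enters equally at every node. In an ordinary discounted game, such a uniform shift changes no decision. Our main task is to cancel its direct effect to exponential accuracy with linearly many individuals. For this we use expansions in non-integer bases, an idea that goes back to Rényi [12].

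## 2 Relapses: definitions

Let $n\ge2$ individuals occupy the nodes of a connected, simple, undirected graph $G$. Individual $i$ has neighborhood $\partial_i$, degree $k_i$, payoff $\pi_i\ge0$ and status $h_i+t$, where $t$ is common to all. Fix $\bar p\in(0,1)$ and write $\Lambda=1/(1-\bar p)$. As in Section 4 of Ref. [1], happiness solves

$$u_i=(1-q_i)\pi_i+\sum_{j\in\partial_i}p_{i,j}u_j+h_i+t,\qquad q_i=\frac1{\bar p}\sum_{j\in\partial_i}|p_{i,j}|\le1. \tag{1}$$

With *selective* preferences, $i$ chooses each $p_{i,j}$ separately. With *generalized* preferences, she chooses one number $p_i$, and $p_{i,j}=p_i/k_i$. In equilibrium nobody can become happier by changing her own attitudes. Payoffs are fixed unless we say otherwise.

Let $g_i(\vec p_i)$ be the right-hand side of the first equation in (1), with $u$ held fixed. If $i$ alone switches to $\vec p_i{}'$, subtracting the two linear systems gives

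$$u_i'-u_i=b'_{i,i}\,[g_i(\vec p_i{}')-g_i(\vec p_i)].$$

Here $b'_{i,i}$ is a diagonal element of $(1-\hat P')^{-1}$, which is positive [1, Appendix B]. Hence attitudes are in equilibrium exactly when each of them maximizes $g_i$. This gives

$$u_i=h_i+t+\Phi_i(u),\qquad \Phi_i(u)=\max\{-\bar p\,\underline x_i,\ \pi_i,\ \bar p\,\overline x_i\}. \tag{2}$$

With selective preferences, $\underline x_i$ and $\overline x_i$ are the minimum and maximum of $u_j$ over $\partial_i$, and (2) is Eq. (18) of Ref. [1]. With generalized preferences, both equal the average $x_i$ of $u_j$ over $\partial_i$.

The map $\Phi$ contracts the maximum norm by a factor $\bar p$. So Eq. (2) has a unique solution $u(t)$, and changing statuses by at most $\delta$ moves it by at most $\Lambda\delta$. None of the effects below is due to a choice among equilibria.

The *type* of $i$ is spiteful ($\mathcal S$), egoist ($\mathcal E$) or prosocial ($\mathcal P$) when the first, second or third term of $\Phi_i$ is strictly the largest. We order types as $\mathcal S<\mathcal E<\mathcal P$. A *relapse* of $i$ is an interval $[t,t']$ such that her type is lower at $t'$ than at $t$. It is *full* if it leads from $\mathcal P$ to $\mathcal S$. When counting relapses, we require the intervals to have disjoint interiors.

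## 3 General results

**Proposition 1.** *A premium paid to the spiteful prevents relapses, and none is needed when $\bar p\le1/2$. Precisely, let*

$$R=\max\left\{1,\frac{\bar p}{1-\bar p}\right\}.$$

*Raise the status of the currently spiteful at rate $R$, and that of all others at rate $1$. Then nobody's happiness or type ever falls, on any network and with either kind of preferences.*

*Proof.* Let $u$ be the current equilibrium and apply these rates for a time $\delta$. Take $\delta$ so small that the spiteful remain spiteful throughout the box $u+[0,\Lambda\delta]^n$. Let $u'$ lie in this box.

If $i$ is spiteful, then $\Phi_i(u')-\Phi_i(u)\in[-\bar p\Lambda\delta,0]$. Otherwise $\Phi_i(u)$ is attained by a term that is non-decreasing in $u$, so the difference lies in $[0,\bar p\Lambda\delta]$. Since $\bar p\Lambda\le R\le\Lambda$ and $1+\bar p\Lambda=\Lambda$, the new right-hand side of Eq. (2) maps the box into itself. The new equilibrium therefore lies in the box.

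By continuity, $u$ is non-decreasing up to the first time at which the set of spiteful individuals changes. An increase of $u$ keeps the prosocial prosocial and makes nobody spiteful, so this set has shrunk. We then reset the rates, which happens at most $n$ times. ∎

Above $1/2$, the effect of a uniform rise depends on the network. Let $\mathcal F$ be the family of graphs obtained from the path $1,2,3,4,5$ by adding either the single edge $24$, or any subset of the edges $13$, $35$, $15$. Up to isomorphism it has seven members: the path, the pentagon, the hammer, the house, the butterfly, the gem and the bull.

**Proposition 2.** *With selective preferences, every network has one of three thresholds. There are statuses and fixed payoffs that produce a relapse on $G$ if and only if $\bar p>\bar p_c(G)$, where*

$$\bar p_c(G)=\begin{cases}1&\text{if $G$ is complete multipartite,}\\ 1/2&\text{if $G$ has an induced subgraph in $\mathcal F$,}\\ (\sqrt5-1)/2&\text{otherwise.}\end{cases}$$

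*Proof.* A non-egoist attends to the neighbor with the largest $|u_j|$. Accordingly, given a strict ranking $\succ$ of the individuals, let $\tau(i)$ be the highest ranked neighbor of $i$. Since $\tau(\tau(i))\succeq i$, cycles of $\tau$ have length two. A *chain* is a sequence of distinct individuals with $i_{s+1}=\tau(i_s)$. Let $\ell(G)$ be the largest number of individuals in a chain, over all rankings.

Appendix A shows that the three cases above are $\ell\le3$, $\ell\ge5$ and $\ell=4$, respectively. It also shows that there is no relapse for $\bar p\le\bar p_c$. Here we construct one for $\bar p>\bar p_c$.

Take a chain $1,\dots,r$, with $r=5$ if $\ell\ge5$ and $r=4$ if $\ell=4$. Move everybody else to the bottom of the ranking. Then $\tau(r)$ belongs to the chain, so $\tau(r)=r-1$. Choose $u^0$ with distinct non-zero moduli ordered by the ranking, and with only $u^0_2$ and $u^0_3$ negative. Let $\pi_1=\bar p|u^0_2|$. If $r=4$, make $\pi_4$ so large that individual $4$ is an egoist. Set all other payoffs to zero, and put $h=u^0-\Phi(u^0)$.

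Then $u(0)=u^0$. Near $t=0$, the slopes $v_i=du_i/dt$ are

$$\begin{aligned}r=5:&\quad v_5=v_4=v_3=\Lambda,&&v_2=1-\bar p\Lambda,\\ r=4:&\quad v_4=1,\quad v_3=1+\bar p,&&v_2=1-\bar p-\bar p^2.\end{aligned}$$

In both cases $v_2<0$ when $\bar p>\bar p_c$. So individual $1$ is an egoist for small $t<0$ and spiteful for small $t>0$. ∎

The case $r=5$ also shows that the premium in Proposition 1 is optimal for selective preferences. Suppose that all rates lie in $[1,R']$ with $R'<R$. After a short time $\delta$, $u_3$ has risen by at least $\Lambda\delta$, so $u_2$ has fallen by at least $(R-R')\delta$. If $\pi_1$ is taken slightly above $\bar p|u_2^0|$, every such schedule turns individual $1$ from an egoist into a spiteful individual.

We next show that above $1/2$ the response to $t$ can be prescribed. A *circuit* is a layered collection of functions of $t$, called gates. Layer $0$ consists of $t$ and $-t$. A gate in layer $s\ge1$ is a constant plus the minimum (for odd $s$) or the maximum (for even $s$) of a non-empty set of gates in layer $s-1$. Gates with one input carry values forward, so any expression built from $\pm t$ by minima, maxima and adding constants can be put in this form.

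**Proposition 3.** *With selective preferences and $\bar p>1/2$, a small core can make arbitrarily large crowds follow any circuit. Take a circuit with $g$ gates and outputs $F_1,\dots,F_K$ in its last layer, and let $0<\delta<1$. There is a connected network, made of a core of $O(g+\log(1/\delta))$ individuals and $K$ crowds of any prescribed sizes, with the following property. For every $\Pi$ there are statuses such that, for all $t\in[-1,1]$ and all payoffs in $[0,\Pi]$, crowd $\kappa$ is*

$$\text{prosocial if }F_\kappa(t)>\delta,\qquad\text{spiteful if }F_\kappa(t)<-\delta.$$

*The implied constant depends only on $\bar p$, and the crowds may be given any common status.*

The proof is in Appendix B. The conclusion holds for all payoffs in $[0,\Pi]$ at once. It therefore also holds in every equilibrium in which payoffs come from a game with values in that range.

**Proposition 4.** *At $\bar p=1/2$ the worst-case number of relapses jumps from zero to exponential. Let $N(n,\bar p)$ be the largest number of relapses of one individual, over all networks of at most $n$ individuals, all statuses and all fixed payoffs. With either kind of preferences, as $n\to\infty$ with $\bar p$ fixed,*

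$$N(n,\bar p)=\begin{cases}0&\text{if }\bar p\le1/2,\\ 2^{\Theta(n)}&\text{if }1/2<\bar p<1.\end{cases}$$

*The lower bound holds for full relapses.*

*Proof.* The first case is Proposition 1. The upper bounds are proved in Appendix C, and the lower bound for generalized preferences in Appendix D. For selective preferences, define

$$y_0=t,\qquad y_{s+1}=|y_s|-2^{-s-1}. \tag{3}$$

Each time $y_s$ sweeps the interval $[-2^{-s},2^{-s}]$, the function $y_{s+1}$ goes from $2^{-s-1}$ to $-2^{-s-1}$ and back. So $y_m$ descends from $2^{-m}$ to $-2^{-m}$ exactly $2^{m-1}$ times on $[-1,1]$. Moreover,

$$y_{s+1}=\max(y_s,-y_s)-2^{-s-1},\qquad -y_{s+1}=\min(y_s,-y_s)+2^{-s-1},$$

so each step takes five gates in two layers. Proposition 3, with $F_1=y_m$ and $\delta=2^{-m-1}$, gives $2^{m-1}$ full relapses with a core of $O(m)$ individuals. ∎

## 4 Illustrative cases

### 4.1 Fully connected populations

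On a complete graph with fixed payoffs there are no relapses for any $\bar p$. For selective preferences this is part of Proposition 2.

For generalized preferences, consider an interval of $t$ on which the $p_i$ are constant. Let a dot denote $d/dt$, and let $V=\sum_i\dot u_i$. From $\dot u_i=1+p_i\dot x_i$ and $(n-1)\dot x_i=V-\dot u_i$ we get

$$\dot x_i=\frac{V-1}{n-1+p_i},\qquad (V-1)\Big[1-\sum_i\frac{p_i}{n-1+p_i}\Big]=n-1.$$

Each term in the sum is less than $1/n$. Hence $V>1$ and every $x_i$ increases. This accounts for the orderly behavior found with constant payoffs in Ref. [1].

### 4.2 Five individuals

Take the path $1,2,3,4,5$, with $\bar p=3/4$, all payoffs equal to $1$, and $h=(1,-6,-23,5,5)$. For $|t|\le1$, substitution in Eq. (2) shows that

$$u_5=u_4=20+4t,\quad u_3=-8+4t,\quad u_2=-2t,\quad u_1=1+t+\max\{1,\tfrac32|t|\}.$$

Individuals $4$ and $5$ care for each other, $3$ cares for $4$, and $2$ spites $3$. Individual $1$ is prosocial for $t<-2/3$, egoist for $|t|<2/3$ and spiteful for $t>2/3$. She passes through the three types in reverse order.

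The reversal survives small changes of all parameters. It also survives replacing individual $1$ by any number of copies, so it can involve all but four members of a population.

### 4.3 Large populations

In this subsection preferences are selective and $\bar p>1/2$.

In the proof of Proposition 4, the crowd can be a fraction $1-\varepsilon$ of the population, for any fixed $\varepsilon>0$. Its members then undergo $2^{\Omega(\varepsilon n)}$ full relapses together.

Their behavior follows their attitudes. Consider the common good game $\pi_i=\sum_{j\in\partial_i}s_j+(1-s_i)c$, with $s_i\in\{0,1\}$ and $0<c<\bar p$. Nobody in our network is an egoist. In that case Ref. [1] determines behavior by the limit $q_i\to1$, in which $i$ maximizes $\sum_jb_{i,j}\pi_j$, with $\hat B=(1-\hat P)^{-1}$. In the network of Appendix B, cooperating changes this sum by $\bar p-c$ for a prosocial crowd member and by $-\bar p-c$ for a spiteful one. So cooperation, too, collapses and recovers exponentially often.

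**Proposition 5.** *The fraction of spiteful individuals can follow any curve. For every continuous $\varphi:[-1,1]\to[0,1]$ and every $\varepsilon>0$, there is a population with unit payoffs in which this fraction is within $\varepsilon$ of $\varphi(t)$ for all $t\in[-1,1]$.*

*Proof.* By approximation we may assume that $\varphi$ is Lipschitz. Choose $a>0$ so that the functions $\psi_\kappa=a(\kappa/K-\varphi)$, for $\kappa=1,\dots,K$, are $1$-Lipschitz. On a fine enough grid $\{t_s\}$, the function

$$F_\kappa(t)=\max_s\big[\psi_\kappa(t_s)+\min(t-t_s,\,t_s-t)\big]$$

is within $\delta=\min\{a,1\}/(2K)$ of $\psi_\kappa$. By Proposition 3, crowd $\kappa$ is spiteful if $\kappa<K\varphi(t)-1$ and prosocial if $\kappa>K\varphi(t)+1$. Take $K$ large, and then take equal crowds much larger than the core. ∎

When $\bar p\le1/2$, a planner who wants to minimize spite with a uniform grant should spend her whole budget. Above $1/2$, choosing this single number is hard.

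**Proposition 6.** *Fix a rational $\bar p\in(1/2,1)$ and $\varepsilon\in(0,1/2)$. Given a network with unit payoffs and rational statuses, it is NP-hard to distinguish between the following cases:*

1. *Some $t\in[-1,1]$ leaves at most a fraction $\varepsilon$ of the population spiteful.*
2. *Every $t\in[-1,1]$ leaves at least a fraction $1-\varepsilon$ spiteful.*

*Proof.* Take a formula in conjunctive normal form with variables $0,\dots,m-1$. Represent variable $s$ by $y_s$ of Eq. (3), and its negation by $-y_s$. Let $C(t)$ be the minimum over clauses of the maximum over their literals.

If the formula is unsatisfiable, then $C\le0$ everywhere. Otherwise take a satisfying assignment, set $y_m=0$, and solve $y_s=\pm(y_{s+1}+2^{-s-1})$ backwards, with the signs of the assignment. By induction $2^{-m}\le|y_s|\le2^{-s}-2^{-m}$ for $s<m$. So $t=y_0$ lies in $[-1,1]$, and $C(t)\ge2^{-m}$.

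Apply Proposition 3 with $F_1=C-2^{-m-1}$, $\delta=2^{-m-2}$ and a crowd $\lceil1/\varepsilon\rceil$ times as large as the core. The construction in Appendix B takes polynomial time and uses rationals of polynomial length. ∎

## 5 Conclusions

The theorem of Princepe *et al.* stands: once every status is non-negative, spite is gone. With fixed payoffs and linear costs, it can be strengthened to a monotone response on all networks exactly when $\bar p\le1/2$. Above that value, a partial improvement can turn almost a whole population from altruism to spite. The values $\bar p=0.6$, $0.7$ and $0.9$, used in their figures, lie in this range. A monotone path still exists there, and it gives more to the spiteful than to the others.

These are worst-case results about equilibria. A single relapse needs no fine tuning, but our exponential examples use statuses specified to exponential precision. We have not determined whether the fraction of spiteful individuals is monotone in large networks with independent random statuses. The classification of networks and the results on crowds are proved for selective preferences only.

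## References

1. D. Princepe, O. Mazzarisi, E. Akçay, S. A. Levin and M. Marsili. The pursuit of happiness. arXiv:2506.10537.
2. T. C. Bergstrom. Systems of benevolent utility functions. *Journal of Public Economic Theory* 1:71–100, 1999.
3. D. Ray and R. Vohra. Games of love and hate. *Journal of Political Economy* 128:1789–1825, 2020.
4. R. Bourlès, Y. Bramoullé and E. Perez-Richet. Altruism in networks. *Econometrica* 85:675–689, 2017.
5. T. Hiller. Friends and enemies: a model of signed network formation. *Theoretical Economics* 12:1057–1087, 2017.
6. M. Radons. Direct solution of piecewise linear systems. *Theoretical Computer Science* 626:97–109, 2016.
7. M. Radons and S. M. Rump. Convergence results for some piecewise linear solvers. arXiv:2012.02520.
8. K. G. Murty. Computational complexity of complementary pivot methods. *Mathematical Programming Study* 7:61–73, 1978.
9. J. Fearnley, M. Jurdziński and R. Savani. Linear complementarity algorithms for infinite games. arXiv:0909.5653.
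10. B. Loff and M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975.
11. M. Telgarsky. Benefits of depth in neural networks. *Conference on Learning Theory*, 2016.
12. A. Rényi. Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae* 8:477–493, 1957.

## A On the proof of Proposition 2

**Networks with $\ell\le3$.** Suppose that $G$ is complete multipartite, and let $a$ be the highest ranked individual. Then $\tau$ takes only the values $a$ and $\tau(a)$, so $\ell\le3$.

Otherwise non-adjacency is not transitive, so there are an edge $ab$ and a third individual adjacent to neither end. By connectedness, someone is at distance exactly two from $\{a,b\}$. Rank individuals by their distance from $\{a,b\}$, nearest first. That individual then starts a chain of four.

**Networks with $\ell\ge5$.** A chain $1,2,3,4,5$ has $5\succ3\succ1$ and $4\succ2$. This excludes the edges $14$ and $25$. If $24$ is an edge, then $\tau(2)=3$ forces $5\succ3\succ4\succ2$, which excludes $13$, $35$ and $15$. So the chain induces a member of $\mathcal F$.

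Conversely, take an induced member of $\mathcal F$ and rank everybody else last. If it has the edge $24$, the ranking $5\succ3\succ4\succ2\succ1$ makes $1,2,3,4,5$ a chain. Otherwise the ranking $4\succ2\succ5\succ3\succ1$ does.

**No relapse at or below the threshold.** For $\ell\ge5$ this is Proposition 1. Assume from now on that either $\ell\le3$, or $\ell=4$ and $\bar p+\bar p^2\le1$.

A *regime* consists of a ranking by $|u_i|$, the signs $\epsilon_i$ of the $u_i$, and the set of egoists. In each regime Eq. (2) is linear. Its solution is a line in $\mathbb R^n$ whose direction $v$ satisfies

$$v_i=1\ \text{ for egoists},\qquad v_i=1+\bar p\,\epsilon_{\tau(i)}v_{\tau(i)}\ \text{ otherwise}.$$

We first claim that, in every regime,

$$v_{\tau(i)}\ge0\quad\text{for all }i. \tag{4}$$

Let $j=\tau(i)$. If $i$ lies in the orbit of $j$ under $\tau$, this orbit is $\{i,j\}$. Otherwise the orbit has at most $\ell-1$ members. There are therefore two cases.

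- The orbit has two members. Then $v_j$ is $1$, $1\pm\bar p$ or $(1\pm\bar p)/(1\pm\bar p^2)$, and these are all positive.
- The orbit is $j\to b\leftrightarrow a$, so $\ell=4$. If it contains no egoist, then $v_j=v_a>0$. If it contains one, then $v_j\ge1-\bar p-\bar p^2\ge0$.

This proves (4).

Call *walls* the hyperplanes $u_j=\pm u_a$ (for $j\ne a$), $u_j=0$ and $\bar pu_j=\pm\pi_i$. A relapse survives small changes of $h$. Such changes translate the line of each regime by an invertible linear function of the change. So we may assume that none of these finitely many lines lies in a wall or meets the intersection of two distinct walls. Then $u(t)$ meets the walls finitely often, one at a time, and types are constant in between. It remains to show that the type of an individual $i$ does not fall at such a time.

If $\tau(i)=j$ on both sides, the type of $i$ is a non-decreasing function of $u_j$, which is non-decreasing by (4).

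Otherwise $\tau(i)$ changes from some $a$ to some $j$. These two exchange adjacent places in the ranking, and the rest of the regime is unchanged. The type of $i$ can fall only if $u_a=-u_j>0$ on the wall. In that case $u_a+u_j$ decreases to zero, so

$$v_a+v_j<0 \tag{5}$$

in the earlier regime. Mark the later regime with primes. By (4), $v_a\ge0$ and $v'_j\ge0$.

If $\tau$ and $\tau'$ agree along the orbit of $j$, then $v_j=v_j'$, which contradicts (5). If they do not, the first member $c$ of the orbit at which they differ has $\tau(c)=a$ and $\tau'(c)=j$. Then $j$ lies on a cycle of $\tau'$, so $c=\tau'(j)=\tau(j)$. Hence

$$v_j\ge1-\bar p|v_c|\ge1-\bar p-\bar p^2v_a.$$

This gives $v_a+v_j>0$, which again contradicts (5). ∎

## B Proof of Proposition 3

We prescribe the happiness of every individual for $t\in[-1,1]$, and then check Eq. (2). Uniqueness does the rest. The large constants $M$, $M_s$ and $M'_s$ are fixed at the end.

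**Sources.** Take two adjacent individuals with status $(1-\bar p)M$. They will care for each other and have happiness $M+\Lambda t$. Take another adjacent pair with status $-(1+\bar p)M$. They will spite each other and have happiness $-M+t/(1+\bar p)$.

**Layers.** By copying outputs, we may assume that the last layer of the circuit has an odd index $D$. Append $e+1$ further layers of copies, where $e$ depends only on $\bar p$ and satisfies

$$2\bar p^{\,e+1}\Lambda\le\bar p\Lambda-1.$$

This is possible because $\bar p>1/2$. Let $L=D+e+1$.

Each gate becomes an individual adjacent to its inputs. Join the gate $t$ to one member of the first pair, and the gate $-t$ to one member of the second. An extra gate $\min(t,-t)$ in layer $1$ ensures connectedness.

Let $\epsilon_s=+1$ for $D\le s<D+e$, and $\epsilon_s=-1$ for all other $s\le L$. Define

$$\beta_0=\frac1{1-\bar p^2},\quad\lambda_0=\frac{\bar p}{1-\bar p^2},\qquad\beta_{s+1}=1+\bar p\epsilon_s\beta_s,\quad\lambda_{s+1}=\bar p\epsilon_s\lambda_s.$$

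For an individual $i$ in layer $s$ whose gate computes $f_i$, we prescribe

$$u_i=\epsilon_sM_s+\beta_st+\lambda_sf_i(t). \tag{6}$$

In layer $0$, the slopes $\beta_0\pm\lambda_0$ equal $\Lambda$ and $1/(1+\bar p)$. These are the slopes obtained by attending to the two sources, so suitable statuses give (6).

In layer $s\ge1$, attending to the input with the largest $|u_j|=\epsilon_{s-1}u_j$ gives

$$u_i=h_i+\bar pM_{s-1}+\beta_st+\max_j\lambda_sf_j(t).$$

For $s\le D$ the sign of $\lambda_s$ is $(-1)^s$. So the last term is $\lambda_s$ times the minimum or maximum that the gate requires. Later gates have a single input. Thus (6) holds with $h_i=\epsilon_sM_s-\bar pM_{s-1}+\lambda_sc_i$, where $c_i$ is the constant of the gate.

Since $D$ is odd, $\lambda_L=\bar p^L\lambda_0>0$. Also $|\beta_s|\le\Lambda$ for all $s$, and

$$\beta_L=1-\bar p\Lambda+\bar p^{\,e+1}(\Lambda-\beta_D)\le0.$$

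**A reference individual.** We now cancel the term $\beta_Lt$. Attach a path of $r$ individuals to a member of the first pair, each attending to her predecessor. For any signs $\epsilon'_s$, suitable statuses give the $s$-th of them happiness $\epsilon_s'M_s'+\sigma_st$, where

$$\sigma_1=\Lambda,\qquad\sigma_{s+1}=1+\bar p\epsilon'_s\sigma_s.$$

Put $\theta_r=-\beta_L\in[0,\Lambda]$. Going backwards, choose $\theta_s\ge0$ and $\epsilon'_s$ so that $\theta_{s+1}=1+\bar p\epsilon_s'\theta_s$. Every $\theta_s$ lies in $[0,\Lambda]$, because

$$|\theta_{s+1}-1|\le\max\{1,\Lambda-1\}=\bar p\Lambda.$$

Therefore $|\sigma_r+\beta_L|\le\bar p^{\,r-1}\Lambda$. This is at most $\delta\lambda_L$ for some $r=L+O(1+\log(1/\delta))$. Set $\epsilon'_r=+1$ and $M'_r=M_L$, and call the last individual of the path the reference.

**Crowds.** Give the crowds any status $H$. Join each member of crowd $\kappa$ to the reference, whose happiness is positive, and to output $\kappa$ in layer $L$, whose happiness is negative. She is prosocial if the sum of these two is positive, and spiteful if it is negative. The sum equals

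$$(\sigma_r+\beta_L)t+\lambda_LF_\kappa(t),$$

which has the sign of $F_\kappa(t)$ whenever $|F_\kappa(t)|>\delta$.

**Constants.** Let $B$ bound all the terms that depend on $t$ in the prescribed happiness of the core, on $[-1,1]$. Choose $M_L$ with $\bar p(M_L-B)>\Pi$. Going back towards the sources, along both the layers and the path, let each constant exceed the next by more than $2B+|H|+1$. Let $M$ exceed $M_0$ and $M_1'$ by as much.

Then all signs are as prescribed and nobody is an egoist. A crowd member has $|u|\le|H|+1+M_L+B$. So each member of the core finds the largest $|u_j|$ at her partner, her predecessor or one of her inputs, as assumed. Hence Eq. (2) holds. ∎

## C Upper bounds in Proposition 4

It suffices to cut the $t$ axis into $2^{O(n)}$ intervals inside which the type of a given individual does not change.

**Generalized preferences.** Choose one of the three terms of $\Phi_i$ for each $i$. Eq. (2) becomes linear, and its solution is the equilibrium on an interval of $t$, possibly empty. These $3^n$ intervals cover the axis. On each of them the three terms of $\Phi_i$ are affine, so at most three further cuts are needed.

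**Selective preferences.** Fix $t$ and a regime consistent with $u(t)$, breaking ties arbitrarily. Let $j=i_1,\dots,i_r$ be the orbit of an individual $j$. Since $i_{s+2}\succ i_s$, the individual $i_s$ is not adjacent to $i_{s+3},i_{s+5},\dots$. So $i_{s+1}$ is the only neighbor of $i_s$ among the later members of opposite parity. The orbit can therefore be recovered from $j$ and the two sets of members in odd and even positions.

The value $u_j(t)$ is given by an affine function determined by these two sets, the signs along the orbit, and the position of the first egoist, if any. There are at most $(n+1)5^n$ such functions.

Collect these functions for all $j$, together with their negatives and the constants $\pi_i/\bar p$. Cut the axis wherever two distinct ones cross. This makes $O(n^425^n)$ cuts. Between consecutive cuts, each $u_j$ follows a single affine function by continuity, and no comparison in Eq. (2) changes. ∎

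## D The lower bound with generalized preferences

Now everybody responds to all her neighbors, so influence cannot be made to flow in one direction. Throughout, $\bar p>1/2$, $m\ge2$, and constants depend only on $\bar p$.

**Reduction.** Take a connected graph $T$, real numbers $c_i$, and integers $k_i$ larger than the degrees in $T$. Give the nodes of $T$ zero payoff and $h_i=0$. Attach leaves to each node $i$ until its degree is $k_i$.

Give the leaves payoffs so large that they are egoists on a given bounded range of $t$. Choose their statuses so that $h_j+\pi_j$, summed over the leaves of $i$, equals $k_ic_i$. Then $u_i=t+\bar p|x_i|$ on $T$, and Eq. (2) becomes

$$x_i=t+c_i+\frac{\bar p}{k_i}\sum_{j\in\partial_i\cap T}|x_j|,\qquad i\in T. \tag{7}$$

Individual $i$ is prosocial if $x_i>0$ and spiteful if $x_i<0$.

Our graph $T$ consists of a path $1,\dots,m$ and of auxiliary nodes. Each auxiliary node $j$ is assigned a sign $\epsilon_j$. For these nodes we may replace $|x_j|$ by $\epsilon_jx_j$ and set $c_j=0$. Indeed, given a solution of the modified system on a bounded range of $t$, add $\epsilon_jM$ to each auxiliary $x_j$. For large $M$, the result solves (7) with different constants and with the same $x_1,\dots,x_m$.

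The auxiliary variables are then linear in $t$ and $|x_1|,\dots,|x_m|$. The weights in (7) sum to less than $\bar p$. Hence the coefficient of $t$ in each auxiliary variable has modulus at most $\Lambda$, and each other coefficient has modulus at most $1$. We use three kinds of attachment.

**Units.** A unit at a node $z$ consists of three nodes adjacent in $T$ only to $z$, with $k_j=4,4,2$ and signs $+,+,-$. Its contribution to the sum in the equation of $z$ is

$$2\Big(t+\frac{\bar p}4|x_z|\Big)-\Big(t+\frac{\bar p}2|x_z|\Big)=t.$$

**Trees.** Take a complete $K$-ary tree of height $H$, with $k_j=K+2$ throughout. Give the root sign $-$ and all other nodes sign $+$. When the root is attached to a path node $i$, it contributes $-Yt+\nu|x_i|$, with $|\nu|\le1$. By (7), $Y\to1+\bar p+\dots+\bar p^H$ as $K\to\infty$. Since $\bar p\Lambda>1$, we can fix $K$ and $H$ so that $\bar pY>1$.

**Spines.** A spine is a path with positions $0,\dots,r$. It has $k_j=4m+1$ at position $0$ and $k_j=6$ elsewhere. Position $0$ is adjacent to all the path nodes $2,\dots,m$. We take twenty spines with all signs $+$ and twenty with all signs $-$. Each positive spine has room for $m$ units at position $0$, and for one unit at every other position.

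Let $\hat A$ be the adjacency matrix of a spine, and let $\hat D$ be the diagonal matrix with entries $k_j/\bar p$. Let $\vec a$ count the units on the spine, and let $X=\sum_{i=2}^m|x_i|$. A spine of sign $\pm$ satisfies

$$(\hat D\mp\hat A)\,\vec x=(\hat D\vec1+\vec a)\,t+X\vec e_0.$$

The matrices $\hat D\mp\hat A$ are symmetric, and they are conjugate under the diagonal matrix of alternating signs. So their inverses have the same $(0,0)$ element. The terms in $X$ contributed by the positive and the negative spines therefore cancel exactly. This is what allows all the path nodes to share the same spines.

Put $\vec w=(\hat D-\hat A)^{-1}\vec e_0$. The forty spines contribute $(B+\xi)t$ to each of the nodes $2,\dots,m$. Here $|B|\le40\Lambda$, the number $B$ does not depend on the units, and

$$\xi=\sum_{s=0}^rn_sw_s.$$

The total numbers of units $n_0\in\{0,\dots,20m\}$ and $n_1,\dots,n_r\in\{0,\dots,20\}$ are ours to choose.

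The positive vector $\vec w$ satisfies

$$w_0=\frac{\bar p\,(1+w_1)}{4m+1},\qquad w_s=\frac{\bar p}6(w_{s-1}+w_{s+1})\quad(1\le s\le r),\qquad w_{r+1}=0.$$

Backward induction gives $1/12\le w_s/w_{s-1}\le1/5$, and then $1/(10m)\le w_0\le1$. So, choosing $n_0,n_1,\dots$ greedily, we can bring $\xi$ within $w_r\le5^{-r}$ of any number in $[0,2]$.

**Cancelling the common rise.** Attach $Q$ trees to each of the nodes $2,\dots,m$. Give all path nodes the degree

$$k=\lfloor\bar p(QY-B)\rfloor.$$

Since $\bar pY>1$, a large constant $Q$ ensures that $k\ge Q+43$, which exceeds their degree in $T$. Also $k$ is bounded independently of $m$ and $r$.

Let $\alpha=\bar p/k$. Choose the units so that $\xi$ is within $5^{-r}$ of $QY-B-k/\bar p$, which lies in $[0,2]$. With $x_{m+1}=0$, the equations on the path become

$$\begin{aligned}x_1&=t+c_1+\alpha|x_2|,\\ x_i&=\eta t+c_i+\alpha\big(|x_{i-1}|+|x_{i+1}|\big)+\mu|x_i|,\qquad2\le i\le m.\end{aligned} \tag{8}$$

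Here $\eta=1+\alpha(B+\xi-QY)$ and $\mu=\alpha Q\nu$. They satisfy $|\eta|\le5^{-r}$ and $2\alpha+|\mu|\le\bar p$.

**Folding.** First replace $\eta$ by $0$. Put $\phi_{m+1}=0$ and $\rho_m=1$. For $i=m,\dots,2$, define

$$g_i(x)=x-\mu|x|-\alpha\big|\phi_{i+1}(|x|)\big|,\qquad c_i=g_i(-\rho_i),\qquad\phi_i(y)=g_i^{-1}(c_i+\alpha y),$$

and let $\rho_{i-1}=\phi_i^{-1}(\rho_i)$.

By induction, $g_i$ has slopes in $[\alpha,2]$, so $\phi_i$ is well defined and has slopes in $[\alpha/2,1]$. The solution of (8) satisfies $x_i=\phi_i(|x_{i-1}|)$. Since $\phi_i(0)=-\rho_i$, we have $0<\rho_{i-1}\le4\rho_i/\alpha$.

Finally, put $g_1(x)=x-\alpha|\phi_2(|x|)|$ and $c_1=g_1(-\rho_1)$. Then $x_1$ rises from $-\rho_1$ to $\rho_1$ on an interval $[0,t^*]$, where $t^*\le4\rho_1\le(4/\alpha)^m$.

Each sweep of $x_{i-1}$ across $[-\rho_{i-1},\rho_{i-1}]$ takes $x_i$ from $\rho_i$ to $-\rho_i$ and back. So $x_m$ descends from $1$ to $-1$ exactly $2^{m-2}$ times.

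The right-hand side of (8) is a contraction with factor $\bar p$. Restoring $\eta$ therefore moves the solution by at most $\Lambda5^{-r}t^*$, which is below $1/2$ for some $r=O(m)$. Individual $m$ then has at least $2^{m-2}$ full relapses.

The graph $T$ has $O(m)$ nodes. Forty of them have $k_j=4m+1$, and the others have bounded $k_j$. The whole population, leaves included, thus has size $O(m)$. ∎
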